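# Only Priority Rules Guarantee Pure Equilibria in Locally Priced Mobility Games with Prospect-Theoretic Travelers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which pricing mechanisms guarantee a pure-strategy Nash equilibrium when travelers may follow cumulative prospect theory. Each road or hub prices its own users by an arbitrary, possibly random, rule. Travelers also face private risks and evaluate the total outcome of a trip against a fixed reference point. For every mixture of risk-neutral and prospect-theoretic travelers, we characterize the mechanisms under which an equilibrium exists in all networks and for all private risks. If all travelers are prospect-theoretic, these are exactly the priority rules, under which nobody's payoff depends on the travelers ranked after her. One prospect-theoretic traveler already excludes every anonymous mechanism under which travelers affect each other's expected payoffs. For deterministic, scalable mechanisms, the characterization extends to general preferences with income effects. Finally, we find the best Price of Anarchy compatible with the guarantee, for roads with convex total latency, deterministic private costs, and a growing prospect-theoretic population. It lies between 4 and 4.04 for affine latencies and is $\Theta((d+1)^{d+1})$ for polynomial latencies of degree $d$ with nonnegative coefficients.

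## I. INTRODUCTION

### A. Motivation

Tolls, fares, and rebates are usually designed for travelers who minimize an expected cost. Such travelers have a pure-strategy Nash equilibrium (NE) under a large family of pricing rules, and the designer can select an efficient member of that family. People, however, judge risky outcomes relative to a reference point and distort probabilities [1], [2].

Chremos and Malikopoulos [3] proposed a "mobility game" in which transport hubs redistribute the payments of their users. They sought a mechanism that has a NE, has a small Price of Anarchy (PoA), and retains a NE under prospect theory. They left the design of the best pricing functions open. In their model, as in related work on electric vehicles [4], the subjective evaluation concerns an uncertain payment. In [3], the resulting term depends only on the traveler's own payment, and delays enter linearly. A commuter who worries about the outcome of her whole trip is not covered.

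We therefore ask: *Which pricing mechanisms guarantee an equilibrium when travelers evaluate whole trips subjectively, and how efficient can those mechanisms be?*

### B. Literature Review

Equilibrium existence in congestion games rests on potential functions [5], [6]. Chen, Roughgarden, and Valiant [7] characterized the budget-balanced protocols that guarantee a NE in network design. Gopalakrishnan, Marden, and Wierman [8] treated arbitrary local welfare functions without budget balance. They showed that the rules guaranteeing a NE are the generalized weighted marginal contribution rules. This is the closest result to ours. It assumes that utilities add over resources, and it includes every anonymous toll in an unweighted congestion game.

A NE can fail to exist without additivity. Kukushkin [9] proved that additive aggregation is necessary when local utilities are unrestricted, and examples with risk-averse players appear in [10], [11]. These results do not say whether suitable prices restore existence. In social choice, departures from quasi-linear utility can force dictatorship [12], but the requirement there is dominant-strategy truthfulness.

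With affine latencies, the PoA is $5/2$ without prices [13] and about $2.012$ under the best local tolls [14]. Priority-based routing was studied in [15]. It is related to online load balancing, where the factor $(d+1)^{d+1}$ arises for divisible jobs [16]. For unit jobs on identical machines with linear latency, the greedy ratio was placed between $4$ and about $4.055$ in [17]. Our efficiency lower bound adapts the nested instances of Bilò and Vinci [18, Sec. 5.2], who conjectured that such instances are worst for greedy assignment.

### C. Contribution of this Paper

Our main result is a characterization of the mechanisms that are *stable*, meaning that a NE exists in every network and for all private payoffs. Facilities are priced separately throughout. Specifically:

1. We show that, under a stable mechanism, no prospect-theoretic traveler lies on a cycle of externalities. Together with the marginal contribution condition for risk-neutral travelers, this is also sufficient (Theorem 1).
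2. We deduce that only priority rules are stable for a prospect-theoretic population, even if the designer knows all behavioral parameters and may use subsidies and lotteries (Corollary 1).
3. For roads with convex total latency and deterministic private costs, we find the best PoA of a stable mechanism as such a population grows. An explicit mechanism attains it without a deficit (Theorem 2).
4. For deterministic, scalable mechanisms, we extend the characterization to general preferences with income effects (Theorem 3).

When all travelers are risk-neutral, Theorem 1 is essentially the theorem of [8]. Our proof of that case is shorter because our model has private payoffs. Assembling counterexamples from copies of resources is also a technique of [7], [8].

### D. Organization of the Paper

Section II sets up the model, and Section III states the results. Section IV works through an example on the network of [3]. Section V discusses implementation and limitations. The longer proofs are in the appendices.

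## II. MODELING FRAMEWORK

Let $\mathcal I=\{1,\dots,I\}$, $I\ge2$, be the set of travelers. A *lottery* is a real random variable with finitely many values, identified with its distribution. A sum of lotteries always means a sum of independent variables. Payoffs are measured in money, and delays are converted to money at a known rate.

**Definition 1.** Let $\mathcal R$ be a set of *facility types*. Each type $r$ has a finite set $H_r$ of options. A *local profile* is a vector $h\in(H_r\cup\{0\})^I$, where $h_i=0$ means that $i$ is absent. We write $h^{-j}$ for $h$ with $h_j$ replaced by $0$. A *pricing mechanism* specifies a lottery $X_i^r(h)$ for all $r$, $h$, and $i$, with $X_i^r(h)=0$ if $h_i=0$.

The lottery $X_i^r(h)$ is the transfer to $i$ minus her delay. An option can be a mode, a vehicle, or a fare. A mechanism is *deterministic* if all its lotteries are constants. It is *anonymous* if permuting the travelers permutes their payoffs.

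**Definition 2.** A *mobility game* is played on a finite directed multigraph with an origin $O$ and a destination $D$ reachable from $O$. Each edge $e$ is either a facility of some type $r(e)$ or a *leg*, which has one option and $X\equiv0$. An action $a_i$ is a simple $O$–$D$ path with an option on each edge. Traveler $i$ has a *private lottery* $Z_{i,e,k}$ for each edge $e$ and option $k$. At a profile $a$ with local profiles $h^e$, she receives

$$Y_i(a)=\sum_{e\in a_i}\Big(X_i^{r(e)}(h^e)+Z_{i,e,h_i^e}\Big),\tag{1}$$

and her utility is $V_i(Y_i(a))$.

Private lotteries describe what the mechanism does not observe, such as access time or the chance of a missed connection. Throughout, NE means pure-strategy NE.

**Definition 3.** A traveler is *rational* if $V_i(X)=\mathbb E X$. She is *prospect-theoretic* [2] if $V_i(X)=\sum_x\omega_X(x)\nu(x)$, where

$$\nu(x)=\begin{cases}(x-z_0)^{\beta_1},&x\ge z_0,\\-\lambda(z_0-x)^{\beta_2},&x<z_0,\end{cases}\tag{2}$$

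$$\omega_X(x)=\begin{cases}w^+(\mathbb P(X\ge x))-w^+(\mathbb P(X>x)),&x\ge z_0,\\w^-(\mathbb P(X\le x))-w^-(\mathbb P(X<x)),&x<z_0.\end{cases}\tag{3}$$

Here $z_0\in\mathbb R$, $\beta_1,\beta_2\in(0,1)$, $\lambda\ge1$, and $w^\pm:[0,1]\to[0,1]$ are strictly increasing and fix $0$ and $1$. All parameters may depend on $i$. We denote the set of prospect-theoretic travelers by $\mathcal P$. The others are rational.

Both behavioral models have the following property:

> **(R)** For every lottery $X$, the map $t\mapsto V_i(X+t)$ is a continuous increasing bijection of $\mathbb R$.

Indeed, each weight in (3) is positive on the support of $X$. Under a shift, it changes only when its outcome crosses $z_0$, where $\nu$ vanishes.

**Definition 4.** A mechanism is *stable* for the utilities $(V_i)$ if every mobility game built from its facility types has a NE.

**Definition 5.** Traveler $j$ *influences* $i\ne j$, written $j\to i$, if $X_i^r(h)$ and $X_i^r(h^{-j})$ differ for some $r$ and $h$. They must differ in distribution if $i\in\mathcal P$, and in mean otherwise. The strongly connected components of the resulting graph are the *classes*. A *priority rule* is a mechanism with a ranking of $\mathcal I$ such that each $X_i^r(h)$ depends only on $h_i$ and on the entries of travelers ranked before $i$.

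**Remark 1.** The roads and hubs of [3], with a finite menu of fares, are facilities. A facility can also be an entire centrally priced network whose options are its routes. We call a network a *corridor* if it is a series of stages, each consisting of one facility in parallel with one leg. A corridor of two stages can thus represent a round trip whose halves are priced separately by arbitrary centralized rules.

## III. ANALYSIS AND PROPERTIES

### A. Existence of a Nash Equilibrium

**Theorem 1.** *A mechanism is stable if and only if every class $K$ with at least two travelers satisfies both of the following conditions.*

*(i) $K$ contains no member of $\mathcal P$.*

*(ii) There are weights $\gamma_i>0$, $i\in K$, and functions $\Phi^r$ such that, for all $i\in K$, $r$, and $h$,*

$$\mathbb E X_i^r(h)=\gamma_i\big(\Phi^r(h)-\Phi^r(h^{-i})\big).\tag{4}$$

*Proof.* See Appendix C. ∎

The reason for (i) is the following. A rational traveler ignores a cost that is common to all her alternatives. For a prospect-theoretic traveler, that cost changes her attitude toward risk elsewhere on the trip. Another traveler can therefore steer her choice without being affected in return. A cycle of such effects destroys every equilibrium.

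**Corollary 1.** *(a) If $\mathcal P=\mathcal I$, the stable mechanisms are exactly the priority rules. Any other mechanism has a game without a NE on a corridor of at most $I$ stages. Two stages suffice if two travelers influence each other.*

*(b) Suppose that exactly one traveler is prospect-theoretic. A deterministic mechanism is stable for every possible identity of that traveler if and only if it is a priority rule.*

*Proof.* If $\mathcal P=\mathcal I$, Theorem 1 says that stability is equivalent to acyclicity of the influence graph. A topological order is then a ranking as in Definition 5. The corridor is constructed in Appendix C. In (b), the influence graph does not depend on $\mathcal P$, and each traveler in turn must lie on no cycle. ∎

**Corollary 2.** *(a) If $\mathcal P\ne\emptyset$, then under an anonymous stable mechanism no traveler's expected payoff depends on the actions of the others.*

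*(b) Suppose that two prospect-theoretic travelers delay each other at some facility, and that each has one of two possible values of time. Then no transfers that are independent of these values give a stable mechanism for all four combinations.*

*Proof.* (a) If one traveler changes the expected payoff of another, anonymity makes the influence graph complete, contrary to (i).

(b) Suppose that the arrival of $j$ changes the delay of $i$ by $\delta\ne0$ and her expected transfer by $\tau$. Then $\tau-\alpha\delta=0$ for at most one value of time $\alpha$. Hence the two travelers influence each other for some combination of values. ∎

The quadratic hub payment of [3] has the form (4) with $\Phi=-(b-\sum_k\pi_k)^2$, where $b$ is the hub's budget and the $\pi_k$ are the fares paid. It is stable for rational travelers. If positive fares are available, it ceases to be stable once one traveler applies prospect theory to her whole trip.

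### B. Price of Anarchy Analysis

A *road* delays each of its $x$ users by $\ell(x)>0$. We assume that the total latency $C(x)=x\ell(x)$, with $C(0)=0$, is convex on the nonnegative integers. We consider games whose facilities consist of roads and whose private lotteries have nonpositive means. The social cost is

$$J(a)=\sum_eC_e(x_e(a))+\sum_ic_i(a_i),$$

where $x_e(a)$ is the load of road $e$ and $c_i(a_i)\ge0$ is the expected private cost. Transfers are not counted. The PoA is the largest ratio of $J$ at a NE to $\min J$.

A *schedule* is a sequence $y=(y_0,\dots,y_n)$, $n\ge0$, in which $y_n=0$ and all other entries are positive integers. Its weights

$$\mu_k=\frac1{y_k+1}\prod_{j<k}\frac{y_j}{y_j+1},\qquad0\le k\le n,\tag{5}$$

sum to one and satisfy $\mu_ky_k=\sum_{j>k}\mu_j$. For a set $\mathcal L$ of latencies, let

$$\rho(\ell)=\sup_{y:\,n\ge1}\frac{\sum_k\mu_kC(k)}{\sum_k\mu_kC(y_k)},\qquad\rho=\sup_{\ell\in\mathcal L}\rho(\ell).\tag{6}$$

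The schedule $(1,0)$ shows that $\rho\ge1$.

**Definition 6.** Suppose that $\rho<\infty$, and fix any ranking. For $\ell\in\mathcal L$, let

$$R(x)=\sup_y\sum_k\mu_k\big[C(x+k)-\rho\,C(y_k)\big],\qquad f(k)=R(k)-R(k-1).\tag{7}$$

In the *booking mechanism*, the $k$th ranked of the $x$ users of a road pays $f(k)-\ell(x)$. Her payoff on that road is therefore $-f(k)$.

**Theorem 2.** *(a) If $\rho<\infty$, the booking mechanism is well defined and stable, and its revenue is nonnegative on every road at every profile. If the total private payoff of each action of traveler $i$ is always within $\sigma_i$ of its mean, then every NE $a$ satisfies*

$$J(a)\le\rho\min J+2\sum_i\sigma_i.$$

*(b) For every $\ell$ and every $\rho'<\rho(\ell)$, there are $N$ and $I_0$ with the following property. Let $\mathcal P=\mathcal I$ and $I\ge I_0$. Let $N$ parallel roads with latency $\ell$ be priced either*

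- *separately, by a stable mechanism, or*
- *jointly, as one facility, by any rule under which every game on a corridor of two stages has a NE.*

*Then some game on these roads and one parallel leg, with deterministic private costs, has a unique NE $a$, and $J(a)>\rho'\min J$.*

*Proof.* See Appendix D. ∎

Thus, for deterministic private costs, the best PoA of a mechanism that is stable for a prospect-theoretic population tends to $\rho$ as $I\to\infty$. Since the NE in (b) is unique, equilibrium selection cannot improve the bound.

**Corollary 3.** *For polynomial latencies with nonnegative coefficients and degree at most $d\ge1$,*

$$(d+1)^{d+1}\le\rho\le9(d+1)^{d+1}.$$

*For affine latencies, $4\le\rho\le(1+5\sqrt2)/2<4.04$.*

*Proof.* See Appendix E. ∎

On the same riskless games, charging nothing gives a PoA of $5/2$ for $d=1$ and less than $268$ for $d=4$ [13]. For stable mechanisms, the limiting values are at least $4$ and $3125$. In the worst case, guaranteeing an equilibrium costs more than leaving selfish routing unpriced.

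### C. Analysis Beyond Prospect Theory

We now let $V_i$ be any function on lotteries that satisfies (R). After an increasing transformation, $V_i(t)=t$ for constants $t$, so $V_i$ is a certainty equivalent.

**Definition 7.** Traveler $i$ has an *income effect* if $V_i(A+t)-t$ is not constant in $t$ for some lottery $A$. A mechanism is *scalable* if, for every type $r$ and every $c>0$, some type has the payoffs $cX^r$.

For smooth expected utility, only constant absolute risk aversion is free of income effects [19]. Tolls that are linear in the coefficients of a polynomial latency give scalable mechanisms.

**Theorem 3.** *Let every $V_i$ satisfy (R), and let $\mathcal P$ now denote the travelers with an income effect. A deterministic, scalable mechanism is stable if and only if every class with at least two travelers satisfies (i) and (ii).*

*Proof.* See Appendix F. ∎

Theorem 3 also covers the noncumulative version of prospect theory used in [3]. Its proof needs only translates of one lottery that exhibits each traveler's income effect, however small that effect is.

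## IV. NUMERICAL EXAMPLE

We use the five-road network of [3], with routes $P_1=e_1e_4$, $P_2=e_2e_5$, and $P_3=e_2e_3e_4$. There are two identical travelers and no prices. The delays in minutes are

$$\ell_1=40,\quad\ell_2(x)=10x,\quad\ell_3(x)=10x+\xi,\quad\ell_4=0,\quad\ell_5=21,$$

where $\xi$ is $0$ or $20$ with equal probability.

The reference point is a trip of 30 minutes, and $(\beta_1,\beta_2,\lambda)=(0.88,0.88,2.25)$ as in [2], [3]. Both weighting functions are Prelec's $w(p)=\exp(-(-\ln p)^{\beta_3})$ [20], with any $\beta_3\in(0,1]$. Then $\omega=w(1/2)\in(1/e,1/2]$.

**Table I.** Utility of each route, given the route of the other traveler (coefficients rounded).

| Own route | Other on $P_1$ | Other on $P_2$ | Other on $P_3$ |
|---|---|---|---|
| $P_1$ | $-17.07$ | $-17.07$ | $-17.07$ |
| $P_2$ | $-2.25$ | $-18.56$ | $-18.56$ |
| $P_3$ | $-9.48\,\omega$ | $-31.41\,\omega$ | $-17.07-27.81\,\omega$ |

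The unique best response to $P_1$ is $P_2$, to $P_2$ it is $P_3$, and to $P_3$ it is $P_1$. Hence there is no NE. Congestion on $e_2$ delays $P_2$ and $P_3$ equally, yet it makes the risky route preferable, because only that route still offers a chance of arriving on time.

## V. CONCLUDING REMARKS

We characterized the stable pricing mechanisms for every mixture of rational and prospect-theoretic travelers. For a prospect-theoretic population, only priority rules remain. We also determined the best efficiency that they attain on roads with convex total latency.

### A. Implementation

A mobility app can run the booking mechanism by ranking travelers in order of booking. It quotes each traveler a total of toll and congestion delay, and it refunds any delay caused by later bookings. One round of best responses in booking order produces a NE. Each road needs only its own latency, the constant $\rho$, and the ranking. By Corollary 1, the ranking must be common to all roads.

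### B. Limitations and Future Work

Our travelers aggregate a trip against a fixed reference point. Reference points that move with the actions of others, as in [3], are not covered. The necessity proof of Theorem 1 uses traveler-specific lotteries with large stakes. Theorem 3 shows that large risks are not needed for deterministic, scalable mechanisms.

We have not treated approximate or mixed equilibria. It also remains open whether a mechanism that prices all of a traveler's trips jointly, or that collects bids, can guarantee a NE with a PoA below $\rho$.

## APPENDIX A: PROOF OF LEMMA 1

Fix finitely many facilities. A *plan* is a subset of them, with an option at each and one attached lottery. In a *plan game*, each traveler has one or two plans, and her two plans use the same option at any facility that both visit. Her payoff is the sum of her facility payoffs and the attached lottery.

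**Lemma 1.** *Under (R), if some plan game has no NE, then the mechanism is not stable.*

*Proof.* Draw the facilities as vertex-disjoint edges, and add $O$ and $D$. Give each traveler her own legs. They lead from $O$ through the facilities common to her plans. From there, one branch per plan leads through the remaining facilities of that plan to $D$. Put the lottery of each plan on the last leg of its branch.

Give her private payoff zero on her other legs and prescribed options, and $-M$ on every other pair of an edge and an option. The actions that avoid $-M$ are exactly her plans. Any other action yields $L-kM$, where $k\ge1$ and $L$ belongs to a finite set of lotteries independent of $M$. By (R), for large $M$ such an action is strictly worse than a plan against every profile. Every NE of this mobility game is therefore a NE of the plan game. ∎

## APPENDIX B: PROOF OF LEMMA 2

**Lemma 2.** *Let $V$ be prospect-theoretic.*

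*(a) If $X\ne X'$, then $V(X+t)\ne V(X'+t)$ for some $t\in\mathbb R$.*

*(b) For every finite set $\mathcal X$ of lotteries and every nonempty open interval $U$, there is a lottery $B$ such that $V(B+X)\in U$ for all $X\in\mathcal X$.*

*Proof.* (a) Let $q_X(x)=w^-(\mathbb P(X\le x))-w^-(\mathbb P(X<x))$. For large $s$,

$$V(X+z_0-s)=-\lambda s^{\beta_2}\sum_xq_X(x)(1-x/s)^{\beta_2}.$$

Suppose that this agrees with the expression for $X'$ for all large $s$. Expand in powers of $1/s$. No coefficient $\binom{\beta_2}{n}$ vanishes, so $\sum_x(q_X(x)-q_{X'}(x))x^n=0$ for all $n\ge0$. The Vandermonde determinant gives $q_X=q_{X'}$. Taking partial sums and using the injectivity of $w^-$, we obtain $X=X'$.

(b) Let $B$ equal $z_0+G$ or $z_0-L$ with equal probability. For large $G$ and $L$, the gains of $B+X$ have total weight $w^+(1/2)$, and its losses have total weight $w^-(1/2)$. Since $(s+x)^\beta-s^\beta\to0$ as $s\to\infty$ for $\beta\in(0,1)$,

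$$V(B+X)=w^+(\tfrac12)G^{\beta_1}-\lambda w^-(\tfrac12)L^{\beta_2}+o(1)$$

for each $X\in\mathcal X$. Let $G,L\to\infty$ along a curve on which the leading expression equals a fixed point of $U$. ∎

## APPENDIX C: PROOF OF THEOREM 1

**Sufficiency.** Order the classes so that nobody is influenced by a member of a later class. Start from any profile, and update the classes in this order. A class with one traveler takes a best response. A larger class $K$ chooses its actions jointly to maximize

$$\sum_{\text{facilities }e}\Phi^{r(e)}(h^e)+\sum_{i\in K}z_i(a_i)/\gamma_i,$$

where $z_i(a_i)$ is the expected private payoff. By (4), a deviation by $i\in K$ changes her utility by $\gamma_i$ times the change in this function. Thus all members of $K$ are best responding. Later updates do not change the utility of any of their actions, so the final profile is a NE.

**Conventions for necessity.** We construct plan games and apply Lemma 1. The members of a cyclically ordered set $\mathcal Q$ have two plans, indexed by a bit $b_i$. All other travelers have one plan. We write $i^-$ and $i^+$ for the predecessor and successor of $i$ in $\mathcal Q$.

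A member $i$ *follows* if her unique best response is always $b_{i^-}$, and *opposes* if it is always $1-b_{i^-}$. If every member follows or opposes, and an odd number oppose, then there is no NE.

The *incentive* of a rational member is the utility of plan 1 minus that of plan 0. A facility visited by both of her plans contributes nothing to it. We can add any constant to it through the attached lotteries.

**Necessity of (i).** Suppose that (i) fails. Let $\mathcal Q$ be a shortest directed cycle that meets $\mathcal P$. A member $j\in\mathcal P\cap\mathcal Q$ influences no member other than $j^+$, since such an arc would give a shorter cycle through $j$.

*Step 1: The facilities.* For each $i\in\mathcal Q$, choose $(r,h)$ that witnesses $i^-\to i$. Both travelers are present in $h$. Remove from $h$ every member of $\mathcal P\cap\mathcal Q$ other than $i$ and $i^-$. These travelers do not influence $i$, so $(r,h)$ remains a witness.

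*Block* $i$ consists of $m_i$ facilities of type $r$, where $m_i=1$ if $i\in\mathcal P$. They are used with the options in $h$, as follows:

- Traveler $i^-$ visits them only in plan 1.
- Traveler $i$ visits them only in plan 1 if she is rational, and in both plans if $i\in\mathcal P$.
- Every other traveler present in $h$ visits them in all her plans.

If $i\in\mathcal P$, a visit to block $i$ gives $i^-$ a fixed lottery. We add this lottery to her other plan as well, so that she receives it in both plans.

To *reverse* such a block, we let $i^-$ visit it only in plan 0 and move the added lottery to plan 1. Reversal leaves the payoffs of $i^-$ and the incentives of all rational members unchanged. No member of $\mathcal P\cap\mathcal Q$ other than $i$ and $i^-$ is present in the block.

*Step 2: Rational members.* Up to a constant, the incentive of a rational member $i$ is

$$m_i\delta_i\big(b_{i^-}-\tfrac12\big)+m_{i^+}\delta_i'\big(b_{i^+}-\tfrac12\big),$$

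where $\delta_i\ne0$, and $\delta_i'=0$ if $i^+\in\mathcal P$. Set the constant to zero. Moving backward along $\mathcal Q$ from each member of $\mathcal P$, choose the integers $m_i$ so that $m_i|\delta_i|>m_{i^+}|\delta_i'|$. Every rational member then follows or opposes.

*Step 3: Prospect-theoretic members.* A member $i\in\mathcal P$ visits only blocks $i$ and $i^+$. Put $j=i^-$, and let $(r,h)$ be the witness of block $i$. In plan 0, traveler $i$ receives $T_{b_j}$, where

$$T_1=X_i^r(h)+W,\qquad T_0=X_i^r(h^{-j})+W.$$

Here $W$ is the fixed lottery from block $i^+$ if $i^+\in\mathcal P$, and $W=0$ otherwise. Moment generating functions are positive and multiply under independent sums, so $T_0\ne T_1$.

By Lemma 2(a), we can add a constant $t$ to plan 0 so that $V_i(T_0+t)\ne V_i(T_1+t)$. Over all profiles and both orientations of block $i$, plan 1 yields only finitely many lotteries. By Lemma 2(b), we can add a lottery to plan 1 that puts all of their utilities strictly between these two values. Then $i$ follows or opposes.

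*Step 4: Parity.* If an even number of members oppose, reverse block $i$ for one $i\in\mathcal P\cap\mathcal Q$. This exchanges $T_0$ and $T_1$, so it reverses her response and changes no other response. The resulting plan game has no NE.

If $\mathcal Q\subseteq\mathcal P$, each block is one facility, and the two plans of each member differ at only one facility. The game then fits on a corridor with $|\mathcal Q|$ stages. At the stage where a member's plans differ, put their lotteries on the prescribed option and on the leg. Penalize every choice that belongs to none of a traveler's plans, as in Lemma 1. This proves the corridor claims of Corollary 1.

**Necessity of (ii).** Let the mechanism be stable, and let $K$ be a class with $|K|\ge2$. By (i), its members are rational. Write $x_i^r=\mathbb EX_i^r$. For distinct $i,j\in K$, let $\Gamma_{ij}\subseteq\mathbb R^2$ be the additive group generated by the vectors

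$$\big(x_i^r(h)-x_i^r(h^{-j}),\;x_j^r(h)-x_j^r(h^{-i})\big).$$

Consider a nonzero generator $(u,v)$. Take a facility that $i$ and $j$ visit only in plan 1, with everyone else fixed as in $h$. Up to constants, it adds $ub_j$ to the incentive of $i$ and $vb_i$ to that of $j$. If $j$ visits only in plan 0 instead, both terms change sign. Other incentives are unaffected. Hence every element of $\Gamma_{ij}$ can be realized by finitely many facilities.

No element of $\Gamma_{ij}$ has $uv<0$, since one traveler could then be made to follow and the other to oppose. Two linearly independent elements would have an integer combination with $uv<0$. Thus, for each arc $i\to j$ in $K$, there is $\kappa_{ij}\ge0$ such that $u=\kappa_{ij}v$ on $\Gamma_{ij}$. The reverse arc exists exactly when $\kappa_{ij}>0$, and then $\kappa_{ji}=1/\kappa_{ij}$.

We claim that $\prod_{i\in\mathcal Q}\kappa_{ii^+}\ge1$ for every simple directed cycle $\mathcal Q$ in $K$. This is clear for length two. Suppose that it fails for a longer cycle. Choose $\kappa_i'>\kappa_{ii^+}$ with product one, and positive numbers $s_i$ with $s_{i^-}=\kappa_i's_i$. Choose $(u_i,v_i)\in\Gamma_{ii^+}$ with $v_i\ne0$. Approximating $s_i/|v_i|$ by rationals and clearing denominators gives positive integers $m_i$ with

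$$m_{i^-}|v_{i^-}|>m_i|u_i|\qquad(i\in\mathcal Q).$$

Realize the vectors $\pm m_i(u_i,v_i)$, with signs chosen so that exactly one second coordinate is negative. In every incentive, the term of the predecessor dominates. After centering as in Step 2, exactly one member opposes and the others follow. This contradicts stability and proves the claim.

Every arc in $K$ lies on a simple cycle, so every $\kappa_{ij}$ is positive and every arc can be reversed. Applying the claim in both directions shows that every cycle has product one. Defining weights along a spanning tree, we obtain $\gamma_i>0$ with $\kappa_{ij}=\gamma_i/\gamma_j$ on all arcs. For nonadjacent travelers, $\Gamma_{ij}=\{0\}$. Consequently, for all distinct $i,j\in K$,

$$\frac{x_i^r(h)}{\gamma_i}+\frac{x_j^r(h^{-i})}{\gamma_j}=\frac{x_j^r(h)}{\gamma_j}+\frac{x_i^r(h^{-j})}{\gamma_i}.\tag{8}$$

Remove the members of $K$ from $h$ one at a time. Let $\Phi^r(h)$ be the sum of the values $x_i^r/\gamma_i$, each evaluated just before $i$ is removed. By (8), exchanging two consecutive removals does not change the sum, so the order is irrelevant. Removing $i$ first gives (4). ∎

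## APPENDIX D: PROOF OF THEOREM 2

**Part (a).** The schedule $(0)$ gives $R(x)\ge C(x)$. Together with (6), this gives $R(0)=0$. Placing an integer $m\ge1$ in front of an arbitrary schedule gives

$$R(x)\ge\frac{C(x)-\rho C(m)}{m+1}+\frac m{m+1}R(x+1).$$

By induction, $R$ is finite. Rearranging, and using $R\ge C$ when $m=0$, we obtain

$$C(x)+m\big(R(x+1)-R(x)\big)\le R(x)+\rho C(m)\tag{9}$$

for all integers $x,m\ge0$. The function $R$ is a supremum of convex functions, so $f$ is nondecreasing.

The mechanism is a priority rule and is therefore stable. Its revenue on a road with load $x$ is $R(x)-C(x)\ge0$.

For a prospect-theoretic traveler, (3) gives $\nu(\min X)\le V_i(X)\le\nu(\max X)$. Hence, in both behavioral models, $V_i(X)\ge V_i(X')$ implies $\max X\ge\min X'$.

Let $a$ be a NE with loads $x_e$, and let $a^*$ be optimal with loads $x_e^*$. If $i$ deviates to $a_i^*$, her rank among the users of road $e$ is at most $x_e+1$. Writing $k_{i,e}$ for her rank at $a$, we get

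$$\sum_{e\in a_i}f_e(k_{i,e})+c_i(a_i)\le\sum_{e\in a_i^*}f_e(x_e+1)+c_i(a_i^*)+2\sigma_i.$$

Summing over $i$ yields

$$\sum_eR_e(x_e)+\sum_ic_i(a_i)\le\sum_ex_e^*f_e(x_e+1)+\sum_ic_i(a_i^*)+2\sum_i\sigma_i.$$

Apply (9) with $m=x_e^*$ and cancel the terms $R_e(x_e)$. Since $\rho\ge1$ and $c_i\ge0$, the bound follows.

**Part (b).** Choose a schedule whose ratio in (6) exceeds $\rho'$. Put

$$N=\prod_k(y_k+1),\qquad I_1=N\sum_k\mu_ky_k,\qquad I_0=2^{I_1}.$$

Under either hypothesis, Corollary 1 shows that no two travelers influence each other. The influence graph is therefore contained in a tournament. Repeatedly selecting a vertex and keeping the larger of its in-neighborhood and out-neighborhood gives a transitive subtournament on $I_1$ travelers. Rank these so that none is influenced by a later one. Confine all other travelers to the leg, at zero cost, by making every road prohibitively costly for them.

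We assign the ranked travelers in rounds $k=0,\dots,n$. At the start of round $k$, there are $N\prod_{j<k}y_j/(y_j+1)$ active roads, each with load $k$. Split them into groups of $y_k+1$ roads.

For each group, take the next $y_k$ travelers in turn. Offer each of them the roads of the group that have not yet been chosen in this round. Assign her to an offered road of maximal utility, given the earlier assignments. One road of the group is left over and becomes inactive with load $k$. In total, $N\mu_k$ roads end with load $k$.

Give each ranked traveler private cost zero on her assigned road, cost $\varepsilon>0$ on her other offered roads, and a prohibitive cost elsewhere. By (R) and induction along the ranking, the assignment is the unique NE. Its social cost is $N\sum_k\mu_kC(k)$.

The leftover road of a group was offered to all $y_k$ travelers of that group. Sending them all there gives a social cost of at most $N\sum_k\mu_kC(y_k)+I_1\varepsilon$. For small $\varepsilon$, the ratio exceeds $\rho'$. ∎

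## APPENDIX E: PROOF OF COROLLARY 3

Both sums in (6) are linear in $C$, so it suffices to treat $C(x)=x^p$ with $1\le p\le d+1$.

**Lower bound.** Take $y_k=\lfloor k/p\rfloor+1$ for $k<n=pL$. The indices with $y_k=j$ satisfy $k\ge p(j-1)$ and have total weight $\eta_j=j^{-p}-(j+1)^{-p}$. The ratio in (6) is therefore at least

$$p^p\,\frac{\sum_{j\le L}\eta_j(j-1)^p}{\sum_{j\le L}\eta_jj^p}.$$

Since $\eta_jj^p\ge1/(j+1)$, the denominator diverges, and the expression tends to $p^p$ as $L\to\infty$.

**A criterion for upper bounds.** Suppose that some function $R$ with $R(0)=0$ satisfies (9) with $\Lambda$ in place of $\rho$. Take $(x,m)=(k,y_k)$, multiply by $\mu_k$, and sum. Since $\mu_ky_k=\sum_{j>k}\mu_j$, the terms in $R$ cancel, and $\rho(\ell)\le\Lambda$. For $p=1$, the choice $R(x)=x$ gives $\Lambda=1$.

**The case $p=2$.** Let $s=2\sqrt2-2$ and $\Lambda=(1+s)^2/s=(1+5\sqrt2)/2$. For $x\ge1$, put $t=x+(1+s)/2$ and $R(x)=x^2+st^2$. Then $R(1)=\Lambda$, so (9) at $x=0$ reads $m\le m^2$. For $x\ge1$, we have $R(x+1)-R(x)=2(1+s)t$, and the slack in (9) is $(st-(1+s)m)^2/s\ge0$.

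**General $p\ge2$.** Let $\Lambda=9p^p$, $\Delta_j=(j+1)^p-j^p$, and $\psi(t)=\max_m(mt-\Lambda m^p)$, where $m$ ranges over the nonnegative integers. Then $\psi(\Lambda)=0$, and $\psi$ has slope $j$ on $[\Lambda\Delta_{j-1},\Lambda\Delta_j]$. Define $f(1)=\Lambda$ and

$$f(x+1)=\min\Big\{\Lambda\Delta_j,\;f(x)+\frac{f(x)-px^{p-1}}j\Big\},\qquad j=\lceil x/p\rceil.$$

We show by induction that $f(pj+1)=\Lambda\Delta_j$. This holds for $j=0$. Assume it for $j-1$. For $p(j-1)<x\le pj$, we have $\Lambda\Delta_{j-1}\ge p^pj^{p-1}\ge px^{p-1}$. Hence $f$ is nondecreasing over these steps and stays in $[\Lambda\Delta_{j-1},\Lambda\Delta_j]$.

If $f(pj+1)<\Lambda\Delta_j$, the minimum always takes its second argument. Solving the linear recursion then gives

$$f(pj+1)-\Lambda\Delta_j=p^pj^{p-2}(9S-T),$$

where

$$S=j^2\big(1-(1-j^{-2})^p\big)\ge1,\qquad T=\sum_{k=0}^{p-1}\Big(1+\frac1j\Big)^k\Big(1-\frac k{pj}\Big)^{p-1}.$$

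Let $q=(1+1/j)e^{-1/j}$. For $k\ge1$, the $k$th term of $T$ is at most $(1+1/j)^ke^{-(k-1)/j}\le2q^{k-1}$. Moreover,

$$j^2(1-q)=\int_0^1ue^{-u/j}\,du\in[\tfrac14,1].$$

It follows that $(1-q^p)/(1-q)\le4S$. Thus $T\le1+8S\le9S$, a contradiction. This completes the induction.

At every step we now have

$$\psi(f(x+1))-\psi(f(x))\le f(x)-px^{p-1}\le f(x)-\big(x^p-(x-1)^p\big).$$

With $R(x)=\sum_{k\le x}f(k)$, summation gives $\psi(f(x+1))\le R(x)-x^p$. This is (9) with $\Lambda$ in place of $\rho$. ∎

## APPENDIX F: PROOF OF THEOREM 3

The mechanism is deterministic. Hence the utility of a traveler without an income effect is the sum of her facility payoffs plus a constant that depends only on her own action. She can be treated as rational throughout Appendix C, where she now receives only constant attached lotteries. Lemma 1 uses only (R). It therefore suffices to replace Step 3.

For $i\in\mathcal P\cap\mathcal Q$, choose a lottery $A$ and $\Delta>0$ such that $g(t)=V_i(A+t)-t$ satisfies $g(0)\ne g(\Delta)$. Before Step 2, scale block $i$ so that her payoff there is $x+t$, where $x$ is a constant and $t\in\{0,\Delta\}$ is determined by $b_{i^-}$.

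Block $i^+$ contributes a constant to her plan 0, and a constant plus $\theta b_{i^+}$ to her plan 1. Here $\theta=0$ unless $i^+\notin\mathcal P$ and $i^+\to i$. In that case, $|\mathcal Q|=2$ by minimality, so Step 2 places no restriction on the size of block $i^+$. We take $m_{i^+}=1$ and scale that block until $|\theta|<|g(0)-g(\Delta)|/2$.

Attach a translate of $A$ to plan 0 and a constant to plan 1 so that their utilities are, respectively,

$$t+g(t)\qquad\text{and}\qquad t+\frac{g(0)+g(\Delta)}2+\theta b_{i^+}.$$

Her unique best response is determined by $t$ and differs between the two values of $t$. Thus she follows or opposes, and reversing block $i$ reverses her response. Step 4 completes the proof. ∎

## REFERENCES

[1] D. Kahneman and A. Tversky, "Prospect theory: An analysis of decision under risk," *Econometrica*, vol. 47, 1979.

[2] A. Tversky and D. Kahneman, "Advances in prospect theory: Cumulative representation of uncertainty," *J. Risk Uncertain.*, vol. 5, 1992.

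[3] I. V. Chremos and A. A. Malikopoulos, "The design and analysis of a mobility game," arXiv:2202.07691, 2022.

[4] S. R. Etesami, W. Saad, N. Mandayam, and H. V. Poor, "Smart routing of electric vehicles for load balancing in smart grids," *Automatica*, vol. 120, 2020.

[5] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, 1973.

[6] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[7] H.-L. Chen, T. Roughgarden, and G. Valiant, "Designing network protocols for good equilibria," *SIAM J. Comput.*, vol. 39, 2010.

[8] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, vol. 39, 2014.

[9] N. S. Kukushkin, "Congestion games revisited," *Int. J. Game Theory*, vol. 36, 2007.

[10] E. Nikolova and N. E. Stier-Moses, "A mean-risk model for the traffic assignment problem with stochastic travel times," *Oper. Res.*, vol. 62, 2014.

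[11] H. Angelidakis, D. Fotakis, and T. Lianeas, "Stochastic congestion games with risk-averse players," in *Proc. SAGT*, 2013.

[12] H. Ma, R. Meir, and D. C. Parkes, "Social choice with non quasi-linear utilities," in *Proc. ACM EC*, 2018.

[13] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, "Exact price of anarchy for polynomial congestion games," *SIAM J. Comput.*, vol. 40, 2011.

[14] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," *ACM Trans. Econ. Comput.*, vol. 9, 2021.

[15] B. Farzad, N. Olver, and A. Vetta, "A priority-based model of routing," *Chicago J. Theor. Comput. Sci.*, 2008.

[16] A. Gupta, R. Krishnaswamy, and K. Pruhs, "Online primal-dual for non-linear optimization with applications to speed scaling," arXiv:1109.5931, 2011.

[17] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli, "Tight bounds for selfish and greedy load balancing," *Algorithmica*, vol. 61, 2011.

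[18] V. Bilò and C. Vinci, "The impact of selfish behavior in load balancing games," arXiv:2202.12173, 2022.

[19] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, 1964.

[20] D. Prelec, "The probability weighting function," *Econometrica*, vol. 66, 1998.
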